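# Provable Training Data Identification at the Oracle Level: The Exact Value of Confirmed Members

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who lists a model's training data should control the false identification rate (FIR) of the list. The power of such a list depends on the unknown fraction of non-members among the candidates. Known non-members only bound this fraction, while known members identify it. Existing methods that exploit this are either asymptotic or pay for a confidence region. We introduce a closed-form *hypergeometric Mills ratio* (HMR) estimator under which the scaled Benjamini–Hochberg procedure controls the FIR at every sample size. The guarantee needs no separation between members and non-members, and it survives choosing the confirmed members for their low scores. We also determine what confirmed members are worth. For a weak Gaussian signal of size $\nu$, about $\nu^{-2}$ of them suffice to certify a collection, and with far fewer, exponentially many candidates are necessary. When the $k$ confirmed members are the scarce sample, our power is within order $1/k$ of the oracle's. Whenever randomization cannot improve the oracle, in a sense made precise below, no valid procedure has a better leading constant.

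## 1 Introduction

Copyright claims and contamination audits call for a specific list of training documents and a bound on its error. Liu et al. (2025) formalized this as control of the FIR, the expected fraction of non-members in the list. They multiply conformal p-values by an estimate of the non-member proportion $\pi_0$ and apply the Benjamini–Hochberg (BH) procedure. The aim is to match the *oracle*, which runs BH at level $\alpha/\pi_0$.

Non-member calibration data identify only an upper bound on $\pi_0$, namely the minimum of the p-value density (Genovese & Wasserman, 2004). The boundary estimator of Liu et al. and the finite-sample estimators of Gao & Roquain (2026) are limited by that bound. It can be very loose for language models, whose detection scores are often close to chance (Duan et al., 2024). In an example in Section 5, the oracle has power $0.956$, while scaling by the upper bound gives power $0$.

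Liu et al. observed that confirmed members remove this obstacle, and proposed a moment estimator. Their guarantee is asymptotic and needs distinct class means. The estimator divides by a difference of sample means, so it is least stable when the score is weak.

In this work, we obtain a finite-sample guarantee and determine its unavoidable cost. Our contributions are as follows:

1. **Exact validity.** The HMR estimator gives $\mathrm{FIR}\le\alpha$ for all sample sizes and score distributions (Theorem 3.2). The proof builds a certificate of validity from a shortest-path problem on contingency tables.
2. **The number of confirmed members needed.** A score with AUC $\frac12+\Delta$ brings the procedure close to the oracle level with samples of order $\Delta^{-2}$ (Theorem 4.1). In the Gaussian model this many confirmed members are necessary, unless the candidates are exponentially numerous (Theorem 4.2).
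3. **The optimal constant.** We compute the $1/k$ terms in our power and in the mean squared deviation of our realized error from $\alpha$ (Theorem 4.3). We prove matching bounds over all valid procedures, including those tailored to the true distribution (Theorem 4.4).

## 2 Background

**Detection scores and p-values.** Each document receives a score, such as its perplexity under the target model, and low scores suggest membership. Given scores $T^0_1,\dots,T^0_n$ of known non-members, a candidate with score $T_j$ has conformal p-value
$$p_j=\frac{1+\#\{i:T_i^0\le T_j\}}{n+1}.$$
For $m$ candidates, BH at level $\beta$ selects the $R$ smallest p-values, where $R=\max\{r:p_{(r)}\le\beta r/m\}$ and $\max\emptyset=0$ (Benjamini & Hochberg, 1995).

**The moment identity.** Let $\mu_0,\mu_1,\mu$ be the means of a function of the score among non-members, members and candidates. Then $\mu=\pi_0\mu_0+(1-\pi_0)\mu_1$, so
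$$\frac1{\pi_0}=\frac{\mu_0-\mu_1}{\mu-\mu_1}. \tag{1}$$
FIR control calls for a nonnegative estimate of this ratio that is never biased upward, even when numerator and denominator both vanish.

## 3 Our proposed method

### 3.1 Problem formulation

We observe $n$ non-member scores $T_i^0$, $k$ confirmed-member scores $T_l^1$, and $m$ candidate scores $T_j$. Candidate $j$ has a hidden label $M_j$, equal to $1$ for a member. Scores are almost surely distinct. We take $1\le k\le n$, discarding surplus confirmed members if necessary. For a selected set $\mathcal S$, define
$$\mathrm{FIP}=\frac{\#\{j\in\mathcal S:M_j=0\}}{\max(1,|\mathcal S|)},\qquad \mathrm{TPP}=\frac{\#\{j\in\mathcal S:M_j=1\}}{\max(1,\#\{j:M_j=1\})}.$$
Then $\mathrm{FIR}=\mathbb E[\mathrm{FIP}]$ and $\mathrm{Power}=\mathbb E[\mathrm{TPP}]$. The target level is $\alpha\in(0,1)$.

**Assumption 3.1.** Conditionally on the labels:

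(i) If $M_j=0$, the joint law of all scores is invariant under permutations of $(T_j,T_1^0,\dots,T_n^0)$.

(ii) If $M_j=1$, then for each $l$, given the unordered pair $\{T_j,T_l^1\}$ and all other scores, $T_l^1<T_j$ has probability at least $1/2$.

Part (i) is the usual conformal assumption. Part (ii) holds if members are exchangeable, however strongly training couples their scores. It also holds if the confirmed members are the lowest-scoring members. This allowance matters because membership is often confirmed through memorization.

### 3.2 Identification with confirmed members

Choose a nondecreasing weight function $h:\mathbb R\to[0,1]$. It may depend on independent data and on the unordered set of all scores. The default is the *rank weight*: the rank of a score in the pooled sample, divided by $n+k+m$.

Imagine flagging each score $T$ independently with probability $h(T)$. Let $V=(a,b,c)$ count the flags among the known non-members, the confirmed members and the candidates.

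> **Algorithm 1**
> 1. Compute $p_1,\dots,p_m$.
> 2. Compute $G=\mathbb E[\min\{g(V),2/\alpha\}\mid\text{scores}]$, with $g$ given by (2).
> 3. Return the BH selection at level $\alpha G$.

The expectation is a finite sum over three independent Poisson-binomial counts. Given $h$, the algorithm is therefore deterministic and runs in polynomial time.

### 3.3 Estimate data usage proportion

For $0\le a\le n+1$, $0\le b\le k$ and $0\le c\le m-1$, the **HMR estimator** of $1/\pi_0$ is
$$g(a,b,c)=\mathbf 1\Big\{\frac{a-1}{n+1}\ge\frac b{k+1}\Big\}\sum_{r=0}^{b}\Big(\frac a{n+1}-\frac{b-r}{k+1}\Big)\frac{\binom{k+1}{b-r}\binom m{c+1+r}}{\binom kb\binom{m-1}c}. \tag{2}$$
Binomial coefficients vanish outside their range, and we set $g(a,b,m)=g(a,b,m-1)$.

The sum is a weighted hypergeometric tail divided by a point mass, which explains the name. For $b=0$ and $c<m$ it equals $\frac a{n+1}\cdot\frac m{c+1}$, the reciprocal of a Storey-type estimator (Storey, 2002). For well-separated counts it is close to the sample version of (1), by Lemma A.1.

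**Theorem 3.2.** *Under Assumption 3.1, Algorithm 1 satisfies $\mathrm{FIR}\le\alpha$ for all $n\ge k\ge1$, all $m\ge1$ and every configuration of labels.*

The proof is in Appendix A.2.

## 4 Theoretical results

### 4.1 Setup

Write $K=\min(k,m)$, $N=\min(n,m)$ and $\pi_1=1-\pi_0$.

**Models.** In the *i.i.d. model*, all observations are independent. Non-member scores have law $P_0$, member scores have law $P_1$, and each candidate is a non-member with probability $\pi_0$. A possibly randomized procedure is *valid* if $\mathrm{FIR}\le\alpha$ for all $\pi_0$ and all continuous $P_0,P_1$.

**Regular instances.** For the exact constants, we normalize $P_0$ to be uniform on $[0,1]$. We let $P_1$ have a strictly decreasing density $f\in C^1[0,1]$ with $f(1)>0$, and distribution function $F_1$. The condition $f(1)>0$ means that non-members alone do not identify $\pi_0$. Put
$$F(t)=\pi_0t+\pi_1F_1(t),\qquad q(t)=\frac{\pi_0t}{F(t)}.$$
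Then $q'>0$ on $(0,1]$. The instance is *regular* if $q(0+)<\alpha<\pi_0<1$.

The oracle power curve is $\Psi=F_1\circ q^{-1}$, extended by zero to $[0,q(0+)]$. The limiting power of the oracle is $\Psi(\alpha)$. Define
$$\chi^2=\int_0^1\frac{dt}{f(t)}-1,\qquad \sigma^2=\frac{\alpha^2\pi_1^2}{\pi_0^2\,\chi^2}.$$

**Learned weights.** Set aside $k_0=\lceil\sqrt k\rceil$ points from each labeled sample. On these points, let $\hat\Delta(h)$ be the non-member mean of $h$ minus its member mean, and let $\hat s^2(h)$ be its member variance. The *learned weight* maximizes
$$\hat\Delta(h)\Big/\sqrt{\hat s^2(h)+k_0^{-1/4}}$$
over nondecreasing $h$ with values in $[0,1]$. Algorithm 1 then runs on the remaining data, so it is valid by Theorem 3.2.

### 4.2 Main results

**Any score better than chance reaches the oracle level.**

**Theorem 4.1.** *Suppose that, given the labels, the joint law of the scores is invariant under permutations within each class. Condition on the labels, on the unordered scores of each class and on $h$. Let $\Delta$ be the mean of $h$ over all non-members minus its mean over all members, and assume $\Delta>0$. Let $m_0$ be the number of non-member candidates and $\pi_*=\max(m_0/m,\alpha/2)$. For a universal constant $C$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
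$$G\ \ge\ \frac1{\pi_*}\Big(1-\frac C{\pi_*\Delta}\sqrt{\frac{\log(2/\delta)}K}\Big).$$

For rank weights, the Mann–Whitney identity gives $\Delta=\mathrm{AUC}-\frac12$. Here AUC is the fraction of member/non-member pairs in which the member scores lower. The floor $\alpha/2$ is harmless, since BH selects every candidate once $\alpha G\ge1$.

**For weak scores, this many confirmed members are necessary.** Consider a collection that consists mostly of members, so that the oracle selects all of it.

**Theorem 4.2.** *In the i.i.d. model, fix $0<\pi_0<\alpha$. Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(-\nu,1)$, with $\nu\downarrow0$.*

*(a) If $\nu^2\min(k,m)\to\infty$, then Algorithm 1 with rank weights selects every candidate with probability tending to one.*

*(b) If $\nu^2(k+\log m)\to0$, then every valid procedure has $\limsup\Pr(\mathcal S\ne\emptyset)\le\alpha$, however large $n$ is.*

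The probability $\alpha$ in (b) is what one obtains by ignoring the data.

**The cost of not knowing $\pi_0$ has an explicit constant.**

**Theorem 4.3.** *Fix a regular instance, and let $k\to\infty$ with $k\log N=o(N)$. Algorithm 1 with learned weights satisfies*
$$\mathrm{FIR}=\alpha-o(1/k),\qquad \mathbb E(\mathrm{FIP}-\alpha)^2=\frac{\sigma^2+o(1)}k,$$
$$\mathrm{Power}=\Psi(\alpha)+\frac{\Psi''(\alpha)\sigma^2+o(1)}{2k}.$$

**No valid procedure improves this constant.** Because the FIR is an expectation, a lottery between a reckless list and a cautious one can sometimes beat the oracle (Nie & Wu, 2023). To compare power, we exclude such instances by a *tangent condition*: for some $\kappa_0>0$,
$$\Psi(s)\le\Psi(\alpha)+\Psi'(\alpha)(s-\alpha)-\kappa_0(s-\alpha)^2\quad\text{for all }s\in[0,\pi_0]. \tag{3}$$

**Theorem 4.4.** *Fix a regular instance, and let $k\to\infty$ with $k=o(m)$ and $n$ arbitrary. Take any sequence of valid procedures, which may depend on the instance.*

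*(a) If $\mathrm{FIR}=\alpha-o(k^{-1/2})$ at this instance, then $\liminf k\,\mathbb E(\mathrm{FIP}-\alpha)^2\ge\sigma^2$.*

*(b) If (3) holds, then $\liminf k\,(\Psi(\alpha)-\mathrm{Power})\ge|\Psi''(\alpha)|\sigma^2/2$.*

Under (3) and in the regime of Theorem 4.3, the two theorems give
$$\boxed{\ \sup_{\text{valid procedures}}\mathrm{Power}=\Psi(\alpha)-\frac{\alpha^2\pi_1^2\,|\Psi''(\alpha)|}{2\pi_0^2\,k\,\chi^2}+o(1/k).\ }$$
A single procedure attains this value at all such instances. The proofs are in Appendices A.3–A.6.

## 5 Discussion

**An example.** Take $f(t)=1.8-1.6t$, which has AUC $0.63$. Let $\pi_0=0.11$ and $\alpha=0.1$. Then $F(t)/t=1.712-0.712t$, the oracle threshold is about $0.860$, and $\Psi(\alpha)\approx0.956$.

The minimum p-value density is $0.288$. Scaling by it gives the BH level $0.347$, which is below the critical level $1/1.712$. Its limiting power is therefore zero.

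Condition (3) holds here. Indeed, $\Psi''<0$ on $(q(0+),\pi_0]$, and the increasing tangent line has intercept $\Psi(\alpha)-\alpha\Psi'(\alpha)\approx0.30>0$.

**Several collections.** Candidates may come in fixed groups, such as publishers, with different usage proportions. One can compute $G$ for each group from the same labeled samples, divide each p-value by its group's $G$, and run one BH procedure at level $\alpha$. This also controls the FIR. Proposition A.3 holds within each group, and the swap in Appendix A.2 can only increase every scaled p-value.

## 6 Related Work

**Training data identification.** The FIR formulation, the scaled p-values and the proposal to use confirmed members are due to Liu et al. (2025). Dataset inference (Maini et al., 2024) tests whether a collection was used, and Tong et al. (2025) estimate how much of it was used. Neither returns a list with FIR control.

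**Conformal inference.** Bates et al. (2023) and Marandon et al. (2024) prove finite-sample control for adaptive BH with conformal p-values. Our last step follows their leave-one-out reasoning. Gao & Roquain (2026) give estimators that are optimal among those based on null-calibrated p-values. Proposition A.3 says that HMR yields compound e-values, a view of adaptive BH developed by Ignatiadis et al. (2026).

Our results also apply to conformal selection under binary label shift. There, Liang et al. (2024) use labeled outliers to sharpen p-values, and Zhao et al. (2023) give a finite-sample Storey-type correction. Choi (2026a) adapts to $\pi_0$ with labels sampled from the test population itself, which an auditor usually cannot obtain. Choi (2026b) covers multiclass and partially identified shifts using a confidence region, and selects all or none of a proposed set. A confidence bound typically shifts the level by order $k^{-1/2}$, whereas the unused error budget in Theorem 4.3 is $o(1/k)$.

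**Estimating data usage proportion.** Ratio estimators based on (1) are classical; see Vaz et al. (2019). Chow (2022) studies their efficiency bound, including the one-parameter submodel that we use. Our lower bound extends this to selection procedures that need not estimate $\pi_0$, through the argument of Chapman & Robbins (1951).

The Gaussian Mills ratio is unbiased for the reciprocal of a positive normal mean (Voinov & Nikulin, 1993). Andrews & Armstrong (2017) used it to estimate ratios whose denominator has known sign, and their construction motivated (2). Our inequality needs neither normality nor a known sign.

## 7 Conclusion

Confirmed members let an auditor work at the oracle level with a finite-sample guarantee. When they are the scarce sample, the remaining cost is governed by $k\chi^2$, and the HMR estimator attains its optimal constant.

**Limitation and further work.** Known non-members must still be exchangeable with non-member candidates. Validity tolerates confirmed members that are unusually easy to detect, but the power theorems require representative ones. The optimal constant remains open when $n$, $k$ and $m$ are comparable. We report no experiments.

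## Impact Statement

FIR control bounds the expected error of a list. It does not certify any individual entry, and should not be presented as doing so.

## A Proofs

We use two standard bounds. The mean of $s$ draws from $[0,1]$, taken independently or without replacement, differs from its expectation by more than $t$ with probability at most $2e^{-2st^2}$ (Hoeffding, 1963). The same bound holds for the uniform error of the empirical distribution function of $s$ i.i.d. draws (the DKW inequality; Massart, 1990).

The constants $C$ and $\kappa>0$ may change from line to line and never depend on the sample sizes. Write $\bar g=\min(g,2/\alpha)$ and
$$x=\frac a{n+1},\qquad y=\frac b{k+1},\qquad z=\min\Big(\frac{c+1}m,1\Big).$$

### A.1 Auxiliary Lemmas and Propositions

**Lemma A.1.**

*(a) $g$ is nonnegative, nondecreasing in $a$ and nonincreasing in $c$.*

*(b) If $x-y\ge1/(n+1)$ and $d=z-y>0$, then*
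$$\frac{x-y}d\Big(1-\frac4{Kd^2}\Big)\le g\le\frac{x-y}d+\frac1{Kd^2}.$$

*(c) Within the region $x-y\ge1/(n+1)$, $d\ge d_0>0$, changing $a$ or $c$ by one changes $g$ by at most $C(d_0)/N$.*

*Proof.* Put $w=z(1-y)$. When the indicator in (2) equals one, taking ratios of consecutive binomial coefficients gives
$$g=\frac1w\sum_{r\ge0}\Big(x-y+\frac r{k+1}\Big)\rho_1\cdots\rho_r,\qquad \rho_i=\frac{(y-\frac{i-1}{k+1})_+\,(1-z-\frac{i-1}m)_+}{(1-y+\frac i{k+1})(z+\frac im)}. \tag{4}$$
Every term is nonnegative, nondecreasing in $x$ and nonincreasing in $z$. The indicator is nondecreasing in $a$ and free of $c$. This proves (a).

For (b), note that $\rho_i\le\rho:=y(1-z)/w=1-d/w$. Summing the geometric series gives the upper bound.

The numerator of $\rho_i$ is at least $\rho w-2i/K$. If it is positive, both factors of the denominator are at most one, so the denominator is at most $w+2i/K$. Whether or not it is positive, $\rho_i\ge\rho-4i/(Kw)$. Hence
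$$\sum_{r\ge1}(\rho^r-\rho_1\cdots\rho_r)\le\sum_{r\ge1}\frac{2r(r+1)\rho^{r-1}}{Kw}=\frac{4w^2}{Kd^3}.$$
Dropping $r/(k+1)$ in (4) gives the lower bound.

For (c), we have $w\ge d_0$ and $\rho_i\le1-d_0$. Both $1/w$ and $\rho_i$ are $C(d_0)$-Lipschitz in $z$. So the $r$th term of (4) changes by at most $C(d_0)(r+1)(1-d_0)^{(r-1)_+}/N$, which is summable. ∎

We now define the shortest-path problem. Let $\omega(a,b,c)=\binom na\binom kb\binom mc$, which is supported on the box $\mathcal B=\{0,\dots,n\}\times\{0,\dots,k\}\times\{0,\dots,m\}$. The steps $e_0=(-1,0,1)$ and $e_1=(0,-1,1)$ move one flag from a labeled sample to the candidates. Set $\Lambda=0$ outside $\mathcal B$, and define by downward induction on $c$
$$\Phi(v)=\min\{\Lambda(v+e_0),\Lambda(v+e_1)\}\quad(v\in\mathbb Z^3),\qquad \Lambda(v)=\omega(v)+\Phi(v)\quad(v\in\mathcal B).$$
A path with these steps never re-enters $\mathcal B$ after leaving it. So for $v\in\mathcal B$, $\Lambda(v)$ is the least total $\omega$-weight of an infinite path from $v$.

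**Lemma A.2.** *Let $v=(a,b,c)$ with $0\le a\le n+1$, $0\le b\le k$ and $0\le c\le m-1$. Put $\omega_0(v)=\binom{n+1}a\binom kb\binom{m-1}c$. Then*
$$g(v)\le\frac{\Lambda(v+e_0)-\Phi(v)}{\omega_0(v)}.$$

*Proof.* Let $\Lambda_1(v)=\sum_{r\ge0}\omega(v+re_1)$ be the weight of the straight path. Clearly $\Lambda\le\Lambda_1$ everywhere. We claim that equality holds at every $(a,b,c)\in\mathcal B$ with $a/(n+1)\ge b/(k+1)$.

Compare any path with the straight one after $r$ steps, of which $s$ equal $e_0$. If $r>b$, the straight path has weight zero at that step. So it suffices to show
$$\binom n{a-s}\binom k{b-r+s}\ge\binom na\binom k{b-r}\qquad(0\le s\le r\le b).$$
With $O(u)=u/(1-u)$, we have
$$\frac{\binom n{a-s}}{\binom na}=\prod_{i=0}^{s-1}O\Big(\frac{a-i}{n+1}\Big),\qquad \frac{\binom k{b-r}}{\binom k{b-r+s}}=\prod_{i=0}^{s-1}O\Big(\frac{b-r+s-i}{k+1}\Big).$$
Since $k\le n$, we have $\frac{a-i}{n+1}\ge\frac{b-i}{k+1}\ge\frac{b-r+s-i}{k+1}>0$. The claim follows.

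The right side of the lemma is nonnegative, so we may assume that the indicator in (2) equals one. The claim then applies at $v+e_0$, and
$$\Lambda(v+e_0)-\Phi(v)\ge\Lambda_1(v+e_0)-\Lambda_1(v+e_1)=\sum_{r=0}^b\binom m{c+1+r}\Big[\binom n{a-1}\binom k{b-r}-\binom na\binom k{b-r-1}\Big].$$
The bracket equals $\binom{n+1}a\binom{k+1}{b-r}\big(\frac a{n+1}-\frac{b-r}{k+1}\big)$. So the sum is $\omega_0(v)g(v)$. ∎

Let $Z_j$ be the flag of candidate $j$. Define $V_j=V-Z_je_{M_j}$, the count vector after candidate $j$ is moved into the labeled sample of its own class.

**Proposition A.3.** *Under Assumption 3.1, and given the labels, $\sum_{j:M_j=0}\mathbb E\,g(V_j)\le m$.*

*Proof.* With $V=(a,b,c)$, define
$$W_j=\frac{m\Lambda(V)}{c\,\omega(V)}\ \text{ if }Z_j=1,\qquad W_j=-\frac{m\Phi(V)}{(m-c)\,\omega(V)}\ \text{ if }Z_j=0.$$
We have $\Lambda\ge0$, and $\Phi(V)=0$ when $c=m$. Therefore, for every outcome,
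$$\sum_{j=1}^mW_j\le m\,\frac{\Lambda(V)-\Phi(V)}{\omega(V)}=m. \tag{5}$$

*Non-members.* Suppose $M_j=0$ and $V_j=v=(a,b,c)$. Then
$$W_j=\frac{n+1}a\cdot\frac{\Lambda(v+e_0)}{\omega_0(v)}\ \text{ if }Z_j=1,\qquad W_j=-\frac{n+1}{n+1-a}\cdot\frac{\Phi(v)}{\omega_0(v)}\ \text{ if }Z_j=0.$$
By Assumption 3.1(i), $\Pr(Z_j=1\mid V_j=v)=a/(n+1)$. By Lemma A.2,
$$\mathbb E[W_j\mid V_j=v]=\frac{\Lambda(v+e_0)-\Phi(v)}{\omega_0(v)}\ge g(v).$$
The endpoint cases are included, because $\Lambda(v+e_0)=0$ if $a=0$ and $\Phi(v)=0$ if $a=n+1$.

*Members.* Suppose $M_j=1$, and let $Z_l^1$ be the flag of confirmed member $l$. Condition on $h$, on $\{T_j,T_l^1\}$, and on all other scores and flags. The vector $V_j$ depends on $(Z_j,Z^1_l)$ only through its sum. By Assumption 3.1(ii),
$$\Pr\big((Z_j,Z_l^1)=(1,0)\big)-\Pr\big((Z_j,Z_l^1)=(0,1)\big)=\mathbb E[h(T_j)-h(T_l^1)]\ge0.$$
Hence $\mathbb E[Z_j-Z_l^1\mid V_j]\ge0$. On $\{V_j=v\}$ we have $Z_j+\sum_lZ_l^1=b$, so summing over $l$ gives $\Pr(Z_j=1\mid V_j=v)\ge b/(k+1)$.

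Now $W_j\ge0$ when $Z_j=1$, and $W_j\le0$ otherwise. The computation for non-members, with the two labeled samples interchanged, therefore gives
$$\mathbb E[W_j\mid V_j=v]\ge\frac{\Lambda(v+e_1)-\Phi(v)}{\binom na\binom{k+1}b\binom{m-1}c}\ge0.$$
Taking expectations in (5) finishes the proof. ∎

The next lemma shows that almost nothing is lost when the classes are separated.

**Lemma A.4.** *Fix $\pi_0\in(\alpha,1)$ and $\Delta_0>0$. Let $\mu_0-\mu_1\ge\Delta_0$ and $\mu=\pi_0\mu_0+\pi_1\mu_1$. Let $a\sim\mathrm{Bin}(n,\mu_0)$, $b\sim\mathrm{Bin}(k,\mu_1)$ and $c\sim\mathrm{Bin}(m,\mu)$ be independent, with $k\le N$. Then, uniformly in $\mu_0,\mu_1$,*
$$\mathbb E\,\bar g(a,b,c)=1/\pi_0+O(1/N+e^{-\kappa k}).$$

*Proof.* Let $\mathcal U$ be the set of counts for which $(x,y,z)$ is coordinatewise within $\eta$ of $(\mu_0,\mu_1,\mu)$. For small fixed $\eta$ and large $k$, Lemma A.1(b) shows that on $\mathcal U$ the indicator equals one and $\bar g=g$. The complement of $\mathcal U$ has probability $O(e^{-\kappa k})$.

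By Lemma A.1(c), we may take $a\sim\mathrm{Bin}(n+1,\mu_0)$ and $c\sim\mathrm{Bin}(m-1,\mu)$ within the stated error. Substitute $b'=b-r$ and $c'=c+1+r$ in (2). This gives
$$\mathbb E[g\mathbf 1_{\mathcal U}]=\frac1{\mu(1-\mu_1)}\sum_{r\ge0}\rho_*^r\;\mathbb E\Big[\Big(x-\frac{b'}{k+1}\Big)\mathbf 1\{(a,b'+r,c'-1-r)\in\mathcal U\}\Big].$$
Here $b'\sim\mathrm{Bin}(k+1,\mu_1)$, $c'\sim\mathrm{Bin}(m,\mu)$, and $\rho_*=\frac{\mu_1(1-\mu)}{\mu(1-\mu_1)}\le1-\pi_0\Delta_0$.

For $r\le\eta k/4$, the inner expectation is $\mu_0-\mu_1+O(e^{-\kappa k})$. The remaining terms total $O(e^{-\kappa k})$. The geometric series then sums to $(\mu_0-\mu_1)/(\mu-\mu_1)=1/\pi_0$. ∎

### A.2 The Proof of Theorem 3.2

Condition on the labels and fix a non-member $j$. Put $G_j=\mathbb E[g(V_j)\mid\text{scores}]$. By Lemma A.1(a), $G\le G_j$.

Condition further on $h$, on the unordered set $\{T_j,T_1^0,\dots,T_n^0\}$ and on all other scores. Then $G_j$ is fixed. The rank $I$ of $T_j$ in that set is uniform on $\{1,\dots,n+1\}$, and $p_j=I/(n+1)$. Write $G(i)$ and $R(i)$ for the values of $G$ and $|\mathcal S|$ when $I=i$.

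Increasing $i$ by one swaps $T_j$ with a larger calibration score. This can only increase each p-value. It also moves probability from the outcome in which only the calibration point of this pair is flagged to the outcome in which only the candidate is. So $G(i)$ is nonincreasing by Lemma A.1(a), and hence so is $R(i)$.

If $j$ is selected at some rank, let $i^*$ be the largest such rank. Then $i^*/(n+1)\le\alpha G(i^*)R(i^*)/m$, and conditionally
$$\mathbb E\Big[\frac{\mathbf 1\{j\in\mathcal S\}}{\max(1,|\mathcal S|)}\Big]\le\frac1{n+1}\sum_{i\le i^*}\frac1{R(i)}\le\frac{i^*}{(n+1)R(i^*)}\le\frac{\alpha G_j}m.$$
The final bound is trivial if $j$ is never selected. Take expectations, sum over non-members and apply Proposition A.3. ∎

### A.3 The Proof of Theorem 4.1

Let $\mu_0,\mu_1$ be the two class means of $h$. Put $\mu=\mu_1+(m_0/m)\Delta$ and $D=\pi_*\Delta$. For given counts, let
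$$\varepsilon=\max\{K^{-1/2},|x-\mu_0|,|y-\mu_1|,|z-\mu|\}.$$
We claim that
$$\bar g\ge\pi_*^{-1}(1-8\varepsilon/D). \tag{6}$$

This is trivial unless $\varepsilon\le D/8$. In that case, increase $c$ if necessary until $|z-\mu_1-D|\le\varepsilon$. This is possible because $\mu\le\mu_1+D\le1$ and $1/m\le\varepsilon$, and it can only decrease $g$.

Now $x-y\ge\Delta-2\varepsilon\ge1/(n+1)$ and $3D/4\le z-y\le D+2\varepsilon$. By Lemma A.1(b),
$$g\ge\frac{\Delta-2\varepsilon}{D+2\varepsilon}\Big(1-\frac{64\varepsilon^2}{9D^2}\Big)\ge\frac1{\pi_*}\Big(1-\frac{4\varepsilon}D\Big)\Big(1-\frac\varepsilon D\Big).$$
Since $2/\alpha\ge1/\pi_*$, this proves (6).

Given the scores, each of $x,y,z$ has variance at most $1/K$. Each has mean within $1/K$ of the corresponding sample mean of $h$. So $\mathbb E[\varepsilon\mid\text{scores}]$ is at most $C/\sqrt K$ plus the deviations of the three sample means from $\mu_0,\mu_1,\mu$.

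Both labeled samples, and both classes of candidates, are samples without replacement from their class. By Hoeffding's inequality, the three deviations total at most $C\sqrt{\log(2/\delta)/K}$ with probability at least $1-\delta$. Averaging (6) over the flags finishes the proof. ∎

### A.4 The Proof of Theorem 4.2

(a) Given the labels, the AUC is a two-sample U-statistic with mean $\frac12+\nu/(2\sqrt\pi)+o(\nu)$ and variance $O(1/k)=o(\nu^2)$. So $\Delta\ge\nu/4$ with probability tending to one. Also $\pi_*\to\max(\pi_0,\alpha/2)<\alpha$ in probability. Theorem 4.1 gives $\Pr(\alpha G\ge1)\to1$, and on this event BH selects everything.

(b) Fix $\eta\in(0,1/2)$. Let $\psi=dP_1/dP_0-1$ and $A=\{|\psi|\le\eta/4\}$. Gaussian tail bounds give $P_0(A^c)+P_1(A^c)\le Ce^{-\kappa/\nu^2}$. Put $\tilde\psi=\psi\mathbf 1_A-\int_A\psi\,dP_0$. For small $\nu$,
$$|\tilde\psi|\le\eta/2,\qquad \int\tilde\psi^2dP_0\le e^{\nu^2}-1,\qquad \int|\tilde\psi-\psi|\,dP_0\le Ce^{-\kappa/\nu^2}.$$

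Consider a second model with the same $P_0$, member proportion $\eta$, and member law $dP_1'=(1+\pi_1\tilde\psi/\eta)\,dP_0$. Its candidate density with respect to $P_0$ is $1+\pi_1\tilde\psi$. So the two candidate samples differ in total variation by at most $Cme^{-\kappa/\nu^2}\to0$.

Both $P_1^{\otimes k}$ and $(P_1')^{\otimes k}$ have chi-square divergence at most $e^{Ck\nu^2}-1\to0$ from $P_0^{\otimes k}$. Hence the total variation between the observed data in the two models tends to zero.

In the second model, every candidate has posterior non-member probability $(1-\eta)/(1+\pi_1\tilde\psi)\ge(1-\eta)/(1+\eta)$. Validity forces $\Pr(\mathcal S\ne\emptyset)\le\alpha(1+\eta)/(1-\eta)$ there. Transfer this bound to the first model and let $\eta\to0$. ∎

### A.5 The Proof of Theorem 4.3

**Step 1: the learned weight is efficient.** Write $\Delta(h)=P_0h-P_1h$ and $s^2(h)=\mathrm{Var}_{P_1}(h)$. Since $\Delta(h)=\mathrm{Cov}_{P_1}(h,1/f)$, we have $\Delta^2\le\chi^2s^2$. Equality holds at the admissible weight $h^*=f(1)/f$.

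Let $\tau=k_0^{-1/4}$ and $\varepsilon=k_0^{-1/3}$. By DKW, outside an event of probability $o(1/k)$, both empirical distribution functions of the held-out points are within $\varepsilon$ of the truth. Then $|\hat\Delta-\Delta|\le2\varepsilon$ and $|\hat s^2-s^2|\le3\varepsilon$ for all admissible $h$, because $h$ and $h^2$ are mixtures of indicators of half-lines.

Comparing the maximizer with $h^*$ shows that, for large $k$, it satisfies $\Delta+2\varepsilon>0$ and
$$(\chi^2-C\tau)(s^2+\tau/2)\le(\Delta+2\varepsilon)^2\le\chi^2s^2+8\varepsilon.$$
Since $\varepsilon=o(\tau)$, the outer inequality forces $s^2\ge\kappa$. The left inequality then gives $\Delta\ge\kappa$ and $\Delta^2/s^2\to\chi^2$.

We condition on such an $h$, and all bounds below are uniform in it. We keep writing $n,k$ for the remaining sample sizes, which changed by factors $1+o(1)$. Put $\epsilon_N=\log N/N+e^{-\kappa k}$, so that $\epsilon_N=o(1/k)$.

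**Step 2: moments of $G$.** Let $\mu_0,\mu_1,\mu$ be the population means of $h$, and let $\zeta=(x-\mu_0,y-\mu_1,z-\mu)$. Lemma A.1(b), Taylor expansion of (1) and boundedness of $\bar g$ give, for all counts,
$$\pi_0\bar g=1+\frac{\pi_0\zeta_1+\pi_1\zeta_2-\zeta_3}{\pi_0\Delta}+O(|\zeta|^2+1/k).$$
Averaging over flags replaces each $\zeta_i$ in the linear term by a centered sample mean of $h$, up to $O(1/k)$. Since $k=o(N)$, the member term dominates. Together with Lemma A.4, this gives
$$\mathbb E[\pi_0G]=1+O(\epsilon_N),\qquad \alpha^2\,\mathbb E(\pi_0G-1)^2=\frac{\sigma^2+o(1)}k,\qquad \mathbb E(\pi_0G-1)^4=O(k^{-2}). \tag{7}$$

**Step 3: the threshold is stable.** Let $\hat F_0(t)=(1+\#\{i:T_i^0\le t\})/(n+1)$. Let $m\hat A(t)$ and $m\hat B(t)$ count the non-member and member candidates with score at most $t$. Put
$$H=\hat F_0-\alpha G(\hat A+\hat B),\qquad \hat t=\sup\{t\in[0,1]:H(t)\le0\},$$
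with $\sup\emptyset=0$. The function $H_*(t)=t-\alpha F(t)/\pi_0$ is strictly convex, with roots $0$ and $t^*=q^{-1}(\alpha)\in(0,1)$. Fix a closed interval $J\subset(0,1)$ around $t^*$ on which $H_*'$ is positive.

For a small fixed $\eta$, let $\mathcal E$ be the event that both of the following hold:

- The three sample means of $h$ are within $\eta$ of their expectations.
- On every interval $I$, the increments of $\hat F_0,\hat A,\hat B$ are within $\eta|I|+C\log N/N$ of those of $t,\pi_0t,\pi_1F_1(t)$.

Hoeffding's inequality controls the first condition. Bernstein's inequality and a union bound over endpoints in $N^{-1}\mathbb Z$ control the second. Thus $\Pr(\mathcal E^c)=O(\epsilon_N)$.

On $\mathcal E$, for large $k$, we have $|\pi_0G-1|\le C\eta$ and $\|H-H_*\|_\infty\le C\eta$. Hence $|\hat t-t^*|\le C\eta$, $\hat t$ is interior to $J$, and
$$H(t)-H(s)\ge\kappa(t-s)-C\epsilon_N\qquad(s<t\text{ in }J). \tag{8}$$
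The step function $H$ jumps upward only at calibration scores, by $1/(n+1)$. So on $\mathcal E$, $\hat t$ is a calibration score and $|H(\hat t)|\le1/N$. The definition of BH gives $\mathcal S=\{j:T_j\le\hat t\}$.

Replace one candidate or one known non-member by an independent copy, and mark the new quantities with primes. Suppose both data sets lie in $\mathcal E$. Coupling the other flags and applying Lemma A.1(c) and Hoeffding's inequality gives $|G-G'|\le C\epsilon_N$. Thus $\|H-H'\|_\infty\le C\epsilon_N$, so $|H(\hat t)-H(\hat t')|\le C\epsilon_N$. By (8),
$$|\hat t-\hat t'|\le C\epsilon_N. \tag{9}$$

**Step 4: expansion.** We use the replace-one argument of Bousquet & Elisseeff (2002). If candidate 1 is replaced, then $\hat t'$ is independent of $(M_1,T_1)$. Since $T_1$ has a bounded density, (9) gives
$$\mathbb E\hat B(\hat t)=\Pr(M_1=1,T_1\le\hat t)=\Pr(M_1=1,T_1\le\hat t')+O(\epsilon_N)=\pi_1\mathbb EF_1(\hat t)+O(\epsilon_N).$$
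The same argument applies to $\hat A$ and $\hat F_0$. So the vector
$$\xi=\big(\hat F_0(\hat t)-H(\hat t)-\hat t,\ \ \hat A(\hat t)-\pi_0\hat t,\ \ \hat B(\hat t)-\pi_1F_1(\hat t),\ \ \hat B(1)-\pi_1\big)$$
satisfies $\mathbb E\xi=O(\epsilon_N)$. By DKW, also $\mathbb E|\xi|^2=O(\epsilon_N)$. On $\mathcal E$,
$$\hat t+\xi_1=\alpha G\,(F(\hat t)+\xi_2+\xi_3),$$
$$\mathrm{FIP}=\frac{\pi_0\hat t+\xi_2}{F(\hat t)+\xi_2+\xi_3},\qquad \mathrm{TPP}=\frac{\pi_1F_1(\hat t)+\xi_3}{\pi_1+\xi_4}.$$

Since $H_*'(t^*)>0$, the implicit function theorem applies for small $\eta$. It makes FIP and TPP into $C^2$ functions of $(G,\xi)$, equal to $\alpha\pi_0G$ and $\Psi(\alpha\pi_0G)$ at $\xi=0$. Each differs from its value at $\xi=0$ by a fixed linear form in $\xi$, plus $O(|\xi|^2+|\xi|\,|\pi_0G-1|)$.

On $\mathcal E$, this difference has expectation $O(\epsilon_N+\sqrt{\epsilon_N/k})=o(1/k)$ and second moment $o(1/k)$. The event $\mathcal E^c$ contributes $o(1/k)$. The claims about FIR and FIP now follow from (7). The claim about power follows from (7) and a second-order expansion of $\Psi$ at $\alpha$, whose remainder is controlled by the fourth moment. ∎

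### A.6 The Proof of Theorem 4.4

Let $\ell(t)=\pi_0/F'(t)$ be the posterior probability of non-membership. Let $\Pi$ be the average of $\ell(T_j)$ over $j\in\mathcal S$, with $\Pi=0$ if $\mathcal S$ is empty. Then $\Pi$ is the conditional expectation of FIP given the scores and the procedure's randomness. In particular, $\mathrm{FIR}=\mathbb E\Pi$.

**Step 1: validity at a nearby instance.** Fix $s>0$ and put $\varepsilon=s\sigma/(\alpha\sqrt k)$. Consider the instance with non-member proportion $\pi_0(1+\varepsilon)$ and member density
$$f+\eta(f-1),\qquad \eta=\frac{\pi_0\varepsilon}{\pi_1-\pi_0\varepsilon}.$$
This is a density for large $k$, since $f(1)>0$. The laws of the non-member and candidate scores are unchanged, and the posterior becomes $(1+\varepsilon)\ell$. The likelihood ratio of the observed data is
$$L=\prod_{l=1}^k\big(1+\eta(1-1/f(T_l^1))\big).$$
It satisfies $\mathbb E(L-1)^2=(1+\eta^2\chi^2)^k-1\to e^{s^2}-1$ and $\mathbb EL^3\le(1+C\eta^2)^k=O(1)$.

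Validity at the new instance says that $(1+\varepsilon)\mathbb E[\Pi L]\le\alpha$. Hence
$$\mathbb E[(\Pi-\alpha)(1-L)]\ge\frac{s\sigma+o(1)}{\sqrt k}-(\alpha-\mathrm{FIR}). \tag{10}$$
Under the hypothesis of (a), Cauchy–Schwarz gives $\liminf k\,\mathbb E(\Pi-\alpha)^2\ge\sigma^2s^2/(e^{s^2}-1)$. Letting $s\to0$ and applying Jensen's inequality proves (a).

**Step 2: a decomposition of the power loss.** Let $\phi=\ell\circ F^{-1}$, which is increasing and Lipschitz on $[0,1]$. Let $\hat U$ be the empirical quantile function of the uniform variables $F(T_j)$, and put $D=\sup_v|\hat U(v)-v|$. By DKW, $\mathbb ED^2\le1/m$. For $u\in(0,1]$, define
$$\bar q(u)=\frac1u\int_0^u\phi(v)\,dv=q(F^{-1}(u)),\qquad \xi(u)=\frac1u\int_0^u\big[\phi(\hat U(v))-\phi(v)\big]dv.$$
Set $\bar q(0)=\xi(0)=0$, and let $u^*$ solve $\bar q(u^*)=\alpha$. For all $u\in[0,1]$,
$$|\xi(u)|\le CD,\qquad |\xi(u)-\xi(u^*)|\le CD|u-u^*|,\qquad |u-u^*|\le C|\bar q(u)-\alpha|. \tag{11}$$
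The second bound follows by differentiation when $u\ge u^*/2$, and from the first bound otherwise. The third holds because $\bar q$ is strictly increasing and $\bar q'(u^*)>0$.

Moreover, $\mathbb E\xi(u^*)\ge0$. Indeed, with $\gamma=\phi(u^*)$,
$$\int_0^{u^*}\phi(\hat U(v))\,dv\ge\gamma u^*-\frac1m\sum_j(\gamma-\ell(T_j))_+,$$
and the right side has expectation $\int_0^{u^*}\phi$.

Now put $u=|\mathcal S|/m$ and $Y=\bar q(u)$. The average of the $|\mathcal S|$ smallest posteriors is $Y+\xi(u)$. Therefore
$$\Pi=Y+\xi(u)+X\qquad\text{for some }X\in[0,1].$$
Let $B=u(1-\Pi)/\pi_1$ and $\lambda=\Psi'(\alpha)>0$. Let $\Gamma(t)=\Psi(\alpha)+\lambda(t-\alpha)-\Psi(t)$. Since $u(1-Y)/\pi_1=\Psi(Y)$, we have the identity
$$\Psi(\alpha)-B=\Gamma(Y)+\lambda(\alpha-\Pi)+(\lambda+u/\pi_1)(\xi(u)+X). \tag{12}$$
Write $\Theta=\mathbb E(Y-\alpha)^2+\mathbb EX$. By (11) and $\mathbb E\xi(u^*)\ge0$,
$$\mathbb E[(\lambda+u/\pi_1)\xi(u)]\ge-C\sqrt{\Theta/m}.$$

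To pass from $B$ to power, let $\zeta=\#\{j:M_j=1\}/(m\pi_1)-1$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le C/m$. Given the scores and $\mathcal S$, the variable $\mathrm{TPP}\,(1+\zeta)$ has mean $B$ and variance at most $C/m$. Hence
$$\mathbb EB-\mathrm{Power}=\mathbb E[(\mathrm{TPP}-\Psi(\alpha))\zeta],\qquad \|\mathrm{TPP}-B\|_2\le C/\sqrt m.$$
Also $|B-\Psi(\alpha)|\le C(|Y-\alpha|+D+X)$. So $|\mathbb EB-\mathrm{Power}|\le C\sqrt{\Theta/m}+C/m$. Taking expectations in (12),
$$\Psi(\alpha)-\mathrm{Power}\ge\mathbb E\Gamma(Y)+\lambda\,\mathbb EX+\lambda(\alpha-\mathrm{FIR})-C\sqrt{\Theta/m}-C/m. \tag{13}$$

**Step 3: proof of (b).** It suffices to consider a subsequence on which the left side of (13) is at most $C/k$. By (3), $\Gamma(t)\ge\kappa_0(t-\alpha)^2$. Since $\mathrm{FIR}\le\alpha$ and $k=o(m)$, (13) implies
$$\Theta=O(1/k),\qquad \alpha-\mathrm{FIR}=O(1/k),\qquad \Psi(\alpha)-\mathrm{Power}\ge\mathbb E\Gamma(Y)-o(1/k).$$

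Fix $\delta>0$ and let $Y_\delta=(Y-\alpha)\mathbf 1\{|Y-\alpha|\le\delta\}$. We have $X^{3/2}\le X$, and $|t|^{3/2}\le t^2/\sqrt\delta$ for $|t|>\delta$. Hence
$$\|\Pi-\alpha-Y_\delta\|_{3/2}\le C(\delta)\,\Theta^{2/3}+Cm^{-1/2}=o(k^{-1/2}).$$
Since $\|1-L\|_3=O(1)$, Hölder's inequality lets us replace $\Pi-\alpha$ by $Y_\delta$ in (10). Applying Cauchy–Schwarz and letting $s\to0$, as in Step 1, gives $\liminf k\,\mathbb EY_\delta^2\ge\sigma^2$.

Finally,
$$\Gamma(Y)\ge Y_\delta^2\inf_{0<|t-\alpha|\le\delta}\frac{\Gamma(t)}{(t-\alpha)^2},$$
and the infimum tends to $|\Psi''(\alpha)|/2$ as $\delta\to0$. This proves (b). ∎
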